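# A Global Mountain Pass Theorem for Vector-valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Minimax theorems for a function $f:X\to\mathbb R^m$ produce Pareto critical points one at a time. We show that the mountain pass geometry forces a connected family of critical data. Let $f$ be of class $C^1$ on a Banach space. Assume that its components share a mountain pass (or linking) geometry and that its weighted sums satisfy a joint Palais–Smale condition. Assume also that their critical values are bounded or, more generally, that the minimax range lies between two continuous families of regular levels. We represent a critical point by its weights and by the weighted deviations of the objectives from their mean. Then a single connected component of this diagram contains, for every weight, a critical point at or above the level of the barrier. No degree, convexity or genericity is needed. For two ordered objectives vanishing at the origin, a growth estimate can replace the boundedness assumption, and gives a continuum in the closure of the diagram of nontrivial critical points. Consequently, under the Ambrosetti–Rabinowitz hypotheses alone, the parameter–norm diagram of a superlinear Dirichlet problem contains a continuum over every compact interval of positive parameters. An example shows that these conclusions fail for the critical points themselves.

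**Keywords** Minimax · Vector optimization · Global continuation · Generating functions

**Mathematics Subject Classifications (2020)** 49J35 · 58E05 · 90C29

## 1 Introduction

A point $x$ is Pareto critical for $f=(f_1,\dots,f_m)$ when it is a critical point of a weighted sum

$$f_\lambda=\sum_{i=1}^m\lambda_if_i,\qquad \lambda\in\Delta:=\Big\{\lambda\in\mathbb R^m_+:\sum_{i=1}^m\lambda_i=1\Big\}.$$

Since the weights are free, one expects such points to form connected families along which one objective is traded against another. This is the picture behind Smale's extension of Morse theory to several functions [18]. Its local structure is understood for generic smooth maps (see [13]), and its global structure for strongly convex ones [11].

Minimax methods require neither genericity nor convexity, but so far they have not captured this picture. Critical points of vector-valued functions were obtained by deformation in [9] and by scalarization in [14]. Bednarczuk, Miglierina and Molho [3] proved a mountain pass theorem in which a critical point is localized through a set-valued minimax problem. One may also apply the scalar theorem [1] to each $f_\lambda$. The points found in this way can jump as $\lambda$ varies, and nothing relates those belonging to different weights. The aim of this paper is to prove such a relation.

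When the equation $f_\lambda'(x)=0$ admits a topological degree, the degree is nonzero and a priori bounds hold, the solutions themselves contain a connected set covering the parameters [10, 12]. The mountain pass geometry guarantees none of these properties. Variational solutions need not form branches at all, as the examples of Böhme [4] and Toland [20] show in bifurcation theory. In a positive direction, De Coster, Dovetta, Galant and Serra [7] proved that the masses of action ground states of power-type Schrödinger equations fill an interval, without assuming a branch of solutions.

We look for connectedness in the following image of the critical set. Let

$$\pi(\lambda,x):=\big(\lambda,\,q(\lambda,f(x))\big),\qquad q_i(\lambda,z):=\lambda_i\big(z_i-\langle\lambda,z\rangle\big). \tag{1}$$

The point $\pi(\lambda,x)$ records the weights and the differences $f_i(x)-f_j(x)$ between objectives of positive weight. If all the weights are positive, the only information about $f(x)$ that is lost is the number $f_\lambda(x)$. The image under $\pi$ of a set of solutions $(\lambda,x)$ of $f'_\lambda(x)=0$ will be called its *diagram*.

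Suppose that a closed set $W$ separates two points $x_1,x_2$ of a Banach space and that

$$\max\{f_i(x_1),f_i(x_2)\}<y_i:=\inf_Wf_i,\qquad i=1,\dots,m.$$

Suppose also that the functions $f_\lambda$ satisfy a joint Palais–Smale condition and have uniformly bounded critical values. Our main result, Theorem 6.2, states that *one connected component of the diagram contains, for every $\lambda\in\Delta$, the image of a critical point of $f_\lambda$ with $f_\lambda(x)\ge\langle\lambda,y\rangle$.*

The theorem holds for every $m$ and for homological linking in any dimension. Boundedness can be weakened to the existence of two continuous families of regular levels enclosing the minimax range. In that case only the critical points between these levels are used. For $f$ bounded from below, our assumptions follow from those under which [3] finds one critical point (Corollary 6.4). Example 6.5 shows that the conclusion fails for the critical points themselves. It also fails as soon as the missing number $f_\lambda(x)$ is added to the diagram.

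Superlinear problems often have unbounded critical values. For two objectives $f_1\le f_2$ vanishing at the origin, Theorem 5.2 replaces boundedness by a linear growth estimate. It applies to $-\Delta u=\mu g(x,u)$ under the hypotheses of Ambrosetti and Rabinowitz, and gives a continuum of pairs $(\mu,\|u\|)$, $u\ne0$, over any compact interval of positive $\mu$. The approach by degree gives continua of solutions, but it rests on a priori bounds that require further assumptions on $g$ (see, e.g., [8]).

Our tool is a scalarization with finitely many auxiliary variables. It leaves the relevant critical points in place and raises the critical values on one piece of the diagram by any prescribed amount. Its ingredients come from symplectic topology. The auxiliary function is Chaperon's discrete action [6], its minimax value is the one studied by Viterbo [21], and Lemma 5.1 is a planar case of Sikorav's construction [16]. The principle that disjoint pieces of phase space can be given independent actions is close to Tamarkin's separation theorem [19]. The nearest connectedness result that we know is the theorem of Asano, Guillermou, Ike and Viterbo [2] on compact $\gamma$-supports of limits of exact Lagrangian submanifolds. To our knowledge, no result of this kind was available for mountain pass critical points. The proofs below use no sheaf theory.

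## 2 Notations and Preliminaries

Throughout the paper $X$ is a real Banach space and $f\in C^1(X,\mathbb R^m)$. We denote by $\langle\cdot,\cdot\rangle$ and $|\cdot|$ the Euclidean product and norm, and by $e_1$ the vertex $(1,0,\dots,0)$ of $\Delta$. For a real function $g$ we write $[g<c]$ for its strict sublevel set. A *continuum* is a nonempty compact connected set. Homology is singular homology with coefficients in $\mathbb Z_2$.

**Definition 2.1** A pair $(\lambda,x)\in\Delta\times X$ is a *critical pair* if $f_\lambda'(x)=0$. The set of critical pairs is denoted by $Z_f$. The *diagram* of $Z\subset Z_f$ is the set $\pi(Z)\subset\Delta\times\mathbb R^m$, where $\pi$ is given by (1).

The weights with positive entries are the values of the map $w:\mathbb R^m\to\Delta$,

$$w_i(t):=\frac{\exp t^i}{\sum_j\exp t^j},\qquad t=(t^1,\dots,t^m).$$

This map is Lipschitz with constant $1$, and differentiation gives

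$$\partial_t\,f_{w(t)}(x)=q(w(t),f(x)). \tag{2}$$

**Definition 2.2** Let $A\subset B\subset X$ be compact and let $W\subset X$ be closed and disjoint from $A$. The pair $(B,A)$ *links* $W$ in dimension $k$ with rank $r\ge1$ if the image of $H_k(B,A)\to H_k(X,X\setminus W)$ has dimension at least $r$.

Linking implies $B\cap W\neq\emptyset$. From now on $A,B,W,k,r$ are as in Definition 2.2. Our geometrical condition is

$$\sup_Af_i<y_i:=\inf_Wf_i\quad\text{for every } i=1,\dots,m. \tag{G}$$

*Remark 2.3* Let $x_1,x_2$ lie in different path components of $X\setminus W$. Let $A=\{x_1,x_2\}$ and let $B$ be the segment joining them. The boundary of this segment is nonzero in $H_0(X\setminus W)$, so $(B,A)$ links $W$ with $k=r=1$. This is the mountain pass geometry. The saddle point theorem and the linking theorem provide other examples (see [5], Ch. II).

**Definition 2.4** The function $f$ satisfies the condition (PS) if every sequence $(\lambda_n,x_n)$ in $\Delta\times X$ such that $f_{\lambda_n}(x_n)$ is bounded and $f'_{\lambda_n}(x_n)\to0$ has a convergent subsequence.

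### 2.1 Two Classical Results

We will use the following separation lemma and the basic facts of scalar Morse theory.

**Lemma 2.5** (see [22], Ch. I) *Let $P_0,P_1$ be closed subsets of a compact metric space $D$. If no connected component of $D$ meets both of them, then $D$ is the union of disjoint compact sets $D_0\supset P_0$ and $D_1\supset P_1$.*

**Theorem 2.6** (see [5], Ch. I) *Let $g$ be a $C^1$ function on a Banach space satisfying the usual Palais–Smale condition, and let $a<b$.*

1. *If $g$ has no critical value in $[a,b]$, then $H_*([g<b],[g<a])=0$.*
2. *Suppose that the space is a Hilbert space, $g$ is $C^2$, $a$ and $b$ are regular values, and the critical points with values in $[a,b]$ are nondegenerate. Then at least $\dim H_j([g<b],[g<a])$ of these points have Morse index $j$.*

## 3 A Scalarization with Auxiliary Variables

In this section and in the next one we consider a function $F\in C^1(\mathbb R^d\times X,\mathbb R)$, where $t\in\mathbb R^d$ plays the role of the weight. We assume the following compactness property.

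**(F1)** Every sequence $(t_n,x_n)$ such that $t_n$ and $F(t_n,x_n)$ are bounded and $\partial_xF(t_n,x_n)\to0$ has a convergent subsequence.

A smooth function $h(t,p)$ on $\mathbb R^d\times\mathbb R^d$ is called *admissible* if $h$ and $\nabla h$ are bounded and $h$ vanishes whenever $|p|$ exceeds some constant. Let $h_1,\dots,h_N$ be admissible and let $\tau\in\mathbb R^d$. For $\xi=(t_1,p_1,\dots,t_N,p_N)\in E:=\mathbb R^{2dN}$ we put $t_0:=\tau$ and

$$S_\tau(\xi):=\sum_{j=1}^N\big(\langle p_j,t_{j-1}-t_j\rangle+h_j(t_j,p_j)\big),\qquad J_\tau(x,\xi):=F(t_N,x)+S_\tau(\xi).$$

We often replace the variables $t_j$ by $u_j:=t_{j-1}-t_j$. Consider the system

$$t_{j-1}=t_j-\partial_ph_j(t_j,p_j),\qquad p_j=p_{j+1}+\partial_th_j(t_j,p_j),\qquad j=1,\dots,N. \tag{3}$$

The point $(x,\xi)$ is critical for $J_\tau$ if and only if

$$\partial_xF(t_N,x)=0\quad\text{and (3) holds with}\quad p_{N+1}=\partial_tF(t_N,x). \tag{4}$$

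The first lemma shows that $J_\tau$ inherits compactness from $F$.

**Lemma 3.1** *After the change of variables $p_j^i=\sinh s_j^i$ in every coordinate of every $p_j$, the function $J_\tau$ satisfies the Palais–Smale condition. Hence its set of critical values is closed and the conclusions of Theorem 2.6 hold for it.*

*Proof* Consider a Palais–Smale sequence in the new variables. The derivatives with respect to $s_j^i$ give

$$\cosh (s_j^i)\,\big(u_j^i+\partial_{p^i}h_j(t_j,p_j)\big)\to0 .$$

Since $\cosh s\ge\max\{1,|\sinh s|\}$, the $u_j$ are bounded, hence so are the $t_j$. For the same reason

$$\langle p_j,u_j\rangle+\langle p_j,\partial_ph_j(t_j,p_j)\rangle\to0.$$

The second term is bounded by admissibility. Therefore $S_\tau$ is bounded along the sequence, and so is $F(t_N,x)$. By (F1), $(t_N,x)$ converges along a subsequence, on which $p_{N+1}:=\partial_tF(t_N,x)$ is bounded. Finally, the derivatives with respect to $t_j$ give $p_{j+1}-p_j+\partial_th_j(t_j,p_j)\to0$. Thus all the $p_j$ are bounded, and a further subsequence converges. □

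The second lemma describes the critical points near which the functions $h_j$ are constant.

**Lemma 3.2** *Let $h_1=\dots=h_N=h$, where $|\nabla h|<\rho$ everywhere. Let $(x,\xi)$ be a critical point of $J_\tau$. Suppose that $h$ is constant on the open ball of radius $\rho$ around $z=(t_N,\partial_tF(t_N,x))$. Then:*

1. *$t_j=\tau$ and $p_j=\partial_tF(\tau,x)$ for every $j$, and $J_\tau(x,\xi)=F(\tau,x)+Nh(z)$;*
2. *if $X$ is a Hilbert space, $F$ is $C^2$ and $x$ is a nondegenerate critical point of $F(\tau,\cdot)$ of index $i$, then $(x,\xi)$ is nondegenerate of index $i+dN$.*

*Proof* 1. By (3), $|p_N-p_{N+1}|<\rho$, so $\nabla h(t_N,p_N)=0$. Using (3) again, we get $p_N=p_{N+1}$ and $t_{N-1}=t_N$. Thus $(t_{N-1},p_N)=z$, and the argument can be repeated down to $t_0=\tau$.

2. Near $(x,\xi)$ we have $J_\tau=F(\tau-u,x)+\sum_j\langle p_j,u_j\rangle+\text{const}$, where $u=\sum_ju_j$. The second differential on an increment $(\dot x,\dot u_j,\dot p_j)$ equals

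$$F_{xx}(\dot x,\dot x)+2\sum_j\big\langle \dot p_j-F_{tx}\dot x+\tfrac12F_{tt}\dot u,\ \dot u_j\big\rangle .$$

Take the first entries of these products as new variables in place of the $\dot p_j$. The form becomes the direct sum of $F_{xx}$ and a nondegenerate form of index $dN$. □

## 4 Minimax Problem for the Extended Scalarization

We now show that the linking geometry of $F$ passes to $J_\tau$, however large the functions $h_j$ may be. We assume that there exist $\delta>0$ and $M$ such that

$$F\ge0\ \text{ on }\mathbb R^d\times W,\qquad F\le-\delta\ \text{ on }\mathbb R^d\times A,\qquad F\le M\ \text{ on }\mathbb R^d\times B. \tag{F2}$$

Since $B$ meets $W$, we have $M\ge0$.

First we define a minimax value for $S_\tau$ alone. In the variables $(u_j,p_j)$ we have $S_\tau=Q+R_\tau$, where

$$Q=\sum_j\langle p_j,u_j\rangle,\qquad R_\tau=\sum_jh_j(\tau-u_1-\dots-u_j,\,p_j).$$

The form $Q$ is positive definite on $E^+=\{p_j=u_j\ \forall j\}$ and negative definite on $E^-=\{p_j=-u_j\ \forall j\}$, while $R_\tau$ is bounded. Hence, for every $c$, all sufficiently large balls of $E^-$ centered at $0$ define the same class

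$$\theta_c\in H_{dN}(E,[S_\tau<c]).$$

For $c<c'$ the inclusion sends $\theta_c$ to $\theta_{c'}$. We set

$$\sigma(\tau):=\sup\{c:\theta_c\ne0\}.$$

**Lemma 4.1** *We have $\inf R_\tau\le\sigma(\tau)\le\sup R_\tau$, and $\sigma$ is continuous on $\mathbb R^d$.*

*Proof* If $c\le\inf R_\tau$, then $[S_\tau<c]$ does not meet $E^+$, and $\theta_c$ is sent to the generator of $H_{dN}(E,E\setminus E^+)$. If $c>\sup R_\tau$, then $E^-\subset[S_\tau<c]$ and $\theta_c=0$. This proves the bounds.

If $|R_\tau-R_{\tau'}|\le\varepsilon$ on $E$, then $[S_{\tau'}<c-\varepsilon]\subset[S_\tau<c]$ for every $c$, whence $\sigma(\tau')\ge\sigma(\tau)-\varepsilon$. The roles of $\tau$ and $\tau'$ can be exchanged. Since the gradients of the $h_j$ are bounded, $\sigma$ is Lipschitz. □

**Theorem 4.2** *Let* (F1) *and* (F2) *hold, let $\tau\in\mathbb R^d$ and write $\sigma=\sigma(\tau)$. For $0<\varepsilon<\delta/2$,*

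$$\dim H_{k+dN}\big([J_\tau<\sigma+M+\varepsilon],\,[J_\tau<\sigma-\varepsilon]\big)\ge r. \tag{5}$$

*In particular, $J_\tau$ has a critical value in $[\sigma,\sigma+M]$.*

*Proof* Put $c=\sigma-\varepsilon$ and $c'=\sigma+\varepsilon$, and write $E_a=[S_\tau<a]$. Then $\theta_c\ne0$ and $\theta_{c'}=0$. By the exact sequence of the triple $(E,E_{c'},E_{c-M})$, the class $\theta_{c-M}$ is the image of some $\zeta\in H_{dN}(E_{c'},E_{c-M})$.

By (F2), we have $J_\tau<c'+M$ on $B\times E_{c'}$. We also have $J_\tau<c'-\delta<c$ on $A\times E_{c'}$ and $J_\tau<c$ on $B\times E_{c-M}$. Moreover, if $J_\tau(x,\xi)<c$ and $x\in W$, then $\xi\in E_c$. Hence there are inclusions of pairs

$$(B,A)\times(E_{c'},E_{c-M})\ \subset\ \big([J_\tau<c'+M],[J_\tau<c]\big)\ \subset\ (X,X\setminus W)\times(E,E_c).$$

For $a\in H_k(B,A)$, their composition sends the cross product $a\times\zeta$ to $\bar a\times\theta_c$, where $\bar a$ is the image of $a$ in $H_k(X,X\setminus W)$. The sets $X\setminus W$ and $E_c$ are open and $\theta_c\neq0$. By the Künneth formula, the map $\bar a\mapsto\bar a\times\theta_c$ is therefore injective. So the composition has rank at least $r$, which proves (5).

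By Theorem 2.6 and Lemma 3.1, there is a critical value in $[\sigma-\varepsilon,\sigma+M+\varepsilon]$. Since the set of critical values is closed, we conclude by letting $\varepsilon\to0$. □

*Remark 4.3* Take $X=B=W=\{0\}$, $A=\emptyset$, $k=0$, $F=0$ and $M=0$. Theorem 4.2 then shows that $\sigma(\tau)=S_\tau(\xi)$ for some solution $\xi$ of (3) with $p_{N+1}=0$.

## 5 Two Objectives with Unbounded Critical Values

In this section $m=2$ and $d=1$. We write

$$f^t:=(1-t)f_1+tf_2,\qquad t\in[0,1],$$

and we represent a critical point $x$ of $f^t$ by the point $(t,p)=(t,f_2(x)-f_1(x))$ of the plane. This point determines $\pi$, since $q=t(1-t)\,(-p,p)$.

We need a preliminary lemma, which says that system (3) can describe a prescribed plane curve. It is a known construction (see [6, 16]), and we include the argument.

**Lemma 5.1** *Let $\gamma\subset\mathbb R^2$ be a smooth properly embedded copy of $\mathbb R$ which coincides with the line $\ell=\{t=\tau\}$ outside a compact set. Suppose that $\int_\gamma p\,dt=0$. Then there exist $h_1,\dots,h_N\in C_c^\infty(\mathbb R^2)$ with the following properties.*

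1. *System (3), with $t_0=\tau$, has a solution with $(t_N,p_{N+1})=z$ if and only if $z\in\gamma$. This solution $\xi(z)$ is unique.*
2. *For $z,z'\in\gamma$ we have $S_\tau(\xi(z'))-S_\tau(\xi(z))=-\int_z^{z'}p\,dt$, where the integral is taken along $\gamma$.*

*Proof* By the smooth Schoenflies theorem and [17], two smooth proper arcs in a disc which agree near their endpoints are smoothly isotopic through such arcs. Hence there is a smooth family of embeddings $\iota_s:\mathbb R\to\mathbb R^2$, $s\in[0,1]$, going from $\ell$ to $\gamma$ and independent of $s$ outside a compact interval.

The function $I(s)=\int\iota_s^*(p\,dt)$ vanishes at $s=0$ and $s=1$. Replace a distant segment of $\ell$ by the graph $t=\tau+I(s)\psi(p)$, where $\psi$ is a bump function with integral $1$. This adds $-I(s)$ to the integral, so we may assume $I\equiv0$.

Let $\omega=dt\wedge dp$. The function $\omega(\partial_s\iota_s,\iota_s')$ has compact support in $\mathbb R$ and integral $\pm I'(s)=0$. It therefore has a compactly supported primitive. We write this primitive as $K_s\circ\iota_s$, with $K$ smooth and compactly supported on $[0,1]\times\mathbb R^2$. Define the vector field $Y_s$ by $\omega(Y_s,\cdot)=dK_s$. Then $Y_s\circ\iota_s-\partial_s\iota_s$ is tangent to $\iota_s(\mathbb R)$. So the flow of $Y_s$, which preserves area and has compact support, carries $\ell$ onto $\gamma$.

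Cutting $[0,1]$ into short intervals, we write the inverse of the time-one map as $\varphi_1\circ\dots\circ\varphi_N$. Each $\varphi_j:(t,p)\mapsto(t',p')$ preserves area, has compact support and is $C^1$-close to the identity. Thus $(t,p')$ are global coordinates. The form $(p'-p)\,dt+(t-t')\,dp'$ is closed and compactly supported, so it equals $dh_j$ for some $h_j(t,p')\in C_c^\infty(\mathbb R^2)$.

With this choice, (3) reads $\varphi_j(t_j,p_{j+1})=(t_{j-1},p_j)$. Since $\varphi_1\circ\dots\circ\varphi_N$ maps $\gamma$ onto $\ell$, assertion 1 follows, and $\xi(z)$ is smooth in $z$. At $\xi(z)$ all the partial derivatives of $S_\tau$ in the variables $(t_j,p_j)$ vanish, except $\partial_{t_N}S_\tau=-p_{N+1}$. This gives assertion 2. □

**Theorem 5.2** *Let $f\in C^1(X,\mathbb R^2)$ satisfy* (PS), *$f_1\le f_2$ and $f(0)=0$. Let $(B,A)$ link $W$, with*

$$\sup_Af_2\le0<\inf_Wf_1 .$$

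*Suppose that there exist $C_1,C_2>0$ such that*

$$f_2(x)-f_1(x)\le C_1f^t(x)+C_2\quad\text{whenever } t\in[0,1]\text{ and }(f^t)'(x)=0. \tag{6}$$

*Then the closure $D$ of the set*

$$\big\{(t,f_2(x)-f_1(x)):\ t\in[0,1],\ x\ne0,\ (f^t)'(x)=0\big\}$$

*contains a continuum which meets both lines $t=0$ and $t=1$.*

*Proof* Put $a=\inf_Wf_1$ and $M_0=\max_Bf_2$. Fix $R>2C_1(M_0+1)+2C_2$ and let

$$\varrho(t)=R\exp(2C_1t),\qquad U=\{(t,p):0\le t\le1,\ 0\le p\le\varrho(t)\}.$$

Assume, by contradiction, that no component of $D\cap U$ meets both vertical sides of $U$.

*Step 1: an arc avoiding $D$.* By Lemma 2.5, $D\cap U$ is the union of disjoint compact sets $D_0,D_1$, where $D_0$ misses the right side and $D_1$ misses the left side. Take a smooth function $\chi$ equal to $0$ near $D_0$ and the left side, and equal to $1$ near $D_1$ and the right side. By Sard's theorem, some $c\in(0,1)$ is a regular value of $\chi$ and of its restrictions to the axis $p=0$ and to the graph of $\varrho$.

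Then $\chi^{-1}(c)\cap U$ is a compact one-dimensional manifold disjoint from $D$. Its endpoints lie on the lower and upper sides of $U$, which it meets transversally. The number of endpoints on the lower side is odd, since $\chi$ goes from $0$ to $1$ there. Hence one of its arcs, $\gamma_0$, joins a point $z_0$ of the lower side to a point $z_1=(\tau,\varrho(\tau))$ with $0<\tau<1$. Green's formula on the part of $U$ to the left of $\gamma_0$ gives

$$\int_{\gamma_0}p\,dt\le\int_0^\tau\varrho(t)\,dt\le\frac{\varrho(\tau)}{2C_1}. \tag{7}$$

We prolong $\gamma_0$ by the vertical half-line going up from $z_1$. We round the corner inside a small disc contained in $(0,1)\times(0,+\infty)$ and disjoint from $D$, changing the integral in (7) by less than $1$. Below $z_0$ we prolong it smoothly by a graph $t=t(p)$, $p\le0$, with $t(p)=\tau$ for large $|p|$. This graph can be chosen so that the whole curve $\gamma$ satisfies $\int_\gamma p\,dt=0$.

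Let $h_1,\dots,h_N$ be given by Lemma 5.1. Since $z_0$ is the only point of $\gamma$ on the axis $p=0$, Remark 4.3 yields

$$\sigma(\tau)=S_\tau(\xi(z_0)). \tag{8}$$

*Step 2: a critical point on the curve.* The projection of $\gamma^+=\gamma\cap\{p\ge0\}$ on the $t$-axis is a compact subset of $(0,1)$. Let $\phi:\mathbb R\to[0,1]$ be smooth, nondecreasing and equal to the identity near this subset. The function

$$F(t,x)=f^{\phi(t)}(x)-a$$

satisfies (F1), and it satisfies (F2) with $\delta=a$ and $M=M_0-a$. Theorem 4.2 provides a critical point $(x,\xi)$ of $J_\tau$ with value in $[\sigma(\tau),\sigma(\tau)+M_0-a]$.

By (4) and Lemma 5.1, the point $z=(t,p):=(t_N,\partial_tF(t_N,x))$ lies on $\gamma$. Since $\partial_tF=\phi'\,(f_2-f_1)\ge0$, it lies on $\gamma^+$. Therefore $(f^t)'(x)=0$ and $p=f_2(x)-f_1(x)$. By (8) and Lemma 5.1,

$$a\le f^t(x)-\int_{z_0}^zp\,dt\le M_0. \tag{9}$$

If $x=0$, then $p=0$ and $z=z_0$, and (9) gives $a\le0$, which is false. Hence $x\neq0$ and $z\in D$. It follows that $z$ lies on the vertical half-line above $z_1$. By (6), (7) and (9),

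$$\varrho(\tau)\le p\le C_1\Big(M_0+1+\frac{\varrho(\tau)}{2C_1}\Big)+C_2 .$$

Thus $R\le\varrho(\tau)\le2C_1(M_0+1)+2C_2$, contrary to the choice of $R$. □

We apply this result to the problem for which the mountain pass theorem was devised. Let $\Omega\subset\mathbb R^n$, $n\ge3$, be a smooth bounded domain. Let $g\in C(\overline\Omega\times\mathbb R)$ and $G(x,s)=\int_0^sg(x,v)\,dv$. The Ambrosetti–Rabinowitz hypotheses are the following:

1. $|g(x,s)|\le C(1+|s|^\nu)$ for some $1<\nu<(n+2)/(n-2)$;
2. $g(x,s)=o(|s|)$ as $s\to0$, uniformly in $x$;
3. there exist $\vartheta>2$ and $s_0>0$ such that $0<\vartheta G(x,s)\le s\,g(x,s)$ for $|s|\ge s_0$.

**Corollary 5.3** *Let hypotheses 1–3 hold and let $0<\mu_*<\mu^*$. Consider the pairs $(\mu,\|\nabla u\|_{L^2})$, where $u\in H^1_0(\Omega)\setminus\{0\}$ is a weak solution of*

$$-\Delta u=\mu\,g(x,u).$$

*The set of these pairs contains a continuum whose projection on the $\mu$-axis is $[\mu_*,\mu^*]$.*

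*Proof* Let $X=H_0^1(\Omega)$ with $\|u\|=\|\nabla u\|_{L^2}$. Put $\Psi(u)=\int_\Omega G(x,u)\,dx$ and

$$f_1(u)=\frac{\|u\|^2}{2\mu^*}-\Psi(u),\qquad f_2(u)=\frac{\|u\|^2}{2\mu_*}-\Psi(u).$$

The critical points of $f^t$ are the solutions for $1/\mu=(1-t)/\mu^*+t/\mu_*$.

It is classical (see [15], Ch. 2 and Appendix B) that $\Psi$ is $C^1$ with compact derivative, that $\Psi'(u)=o(\|u\|)$ at $0$, and that $\Psi(su)/s^2\to+\infty$ as $s\to+\infty$ for $u\ne0$. So the geometry required in Theorem 5.2 holds with $W$ a small sphere, $B$ a long segment starting at $0$, and $A$ its endpoints. By hypothesis 3,

$$\vartheta f^t(u)-(f^t)'(u)u\ge\frac{\vartheta-2}{2\mu^*}\|u\|^2-C'$$

for some constant $C'$ and all $t\in[0,1]$, $u\in X$. This gives (6). It also shows that Palais–Smale sequences are bounded, so (PS) follows from the compactness of $\Psi'$.

For $\mu\in[\mu_*,\mu^*]$, bounded sets of solutions are relatively compact, and nontrivial solutions stay away from $0$. Hence the set in Theorem 5.2 is already closed. Finally, $(t,f_2(u)-f_1(u))$ and $(\mu,\|u\|)$ are related by a homeomorphism. □

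## 6 A Global Minimax Theorem for Vector-valued Functions

We now come to the main result, in which $m$ is arbitrary. The plane topology used in Section 5 is no longer available. Instead we separate the pieces of the diagram by their critical values.

We assume (G), (PS) and the following condition on regular levels.

**(R)** There exist continuous functions $\alpha,\beta:\Delta\to\mathbb R$ such that, for every $\lambda\in\Delta$, the numbers $\alpha(\lambda)$ and $\beta(\lambda)$ are not critical values of $f_\lambda$, and

$$\alpha(\lambda)<\langle\lambda,y\rangle,\qquad\max_Bf_\lambda<\beta(\lambda).$$

We put

$$Z:=\{(\lambda,x)\in Z_f:\ \alpha(\lambda)<f_\lambda(x)<\beta(\lambda)\}.$$

By (PS) and (R), the set $Z$ is compact. If $f_\lambda(x)$ is bounded on $Z_f$, then (R) holds with constant functions for which $Z=Z_f$.

Replacing $f$ by $f-y$ changes the diagram by the homeomorphism $(\lambda,v)\mapsto(\lambda,v-q(\lambda,y))$. Hence we may assume $y=0$ in the proofs. The next lemma moves the critical pairs outside $Z$ to distant levels.

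**Lemma 6.1** *Let* (G), (PS) *and* (R) *hold with $y=0$. There exist constants $b,\delta,M$ such that $|f_\lambda(x)|<b$ on $Z$ and, for every $L>0$, there is a function $F\in C^1(\mathbb R^m\times X,\mathbb R)$ with the following properties.*

1. *$F$ satisfies* (F1), *and it satisfies* (F2) *with the constants $\delta$ and $M$. It is $C^2$ if $f$ is.*
2. *If $\partial_xF(t,x)=0$ and $|F(t,x)|\le L-b$, then $(w(t),x)\in Z$, and $F(t',x')=f_{w(t')}(x')$ for $(t',x')$ near $(t,x)$.*

*Proof* By (PS) and (R), the numbers $|f_\lambda(x)-\alpha(\lambda)|$ and $|f_\lambda(x)-\beta(\lambda)|$ are bounded away from $0$ on $Z_f$. We can therefore replace $\alpha,\beta$ by nearby polynomials without affecting (R) or $Z$, in such a way that these numbers remain larger than some $\eta>0$. Choose $b>\max_\Delta\max\{|\alpha|,|\beta|\}$ and $M=\max_i\max_Bf_i$. By (G), there is $\delta>0$ with $f_i\le-\delta$ on $A$ for every $i$.

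Let $\kappa:\mathbb R\to[0,1]$ be smooth and nondecreasing, with $\kappa=0$ on $(-\infty,0]$ and $\kappa=1$ on $[\eta,+\infty)$. Writing $\lambda=w(t)$, we define

$$F(t,x)=f_\lambda(x)+L\,\kappa\big(f_\lambda(x)-\beta(\lambda)\big)-L\,\kappa\big(\alpha(\lambda)-f_\lambda(x)\big).$$

Then $|F-f_\lambda|\le L$, and $\partial_xF$ is $f_\lambda'$ multiplied by a factor not smaller than $1$. Hence (F1) follows from (PS). Since $F\ge f_\lambda\ge 0$ on $W$ and $F\le f_\lambda$ on $B$, (F2) holds.

The zeros of $\partial_xF$ correspond to critical pairs. At a pair outside $Z$ we have $F>\beta+L$ or $F<\alpha-L$, so $|F|>L-b$. Near a pair of $Z$ both terms containing $\kappa$ vanish. □

**Theorem 6.2** (Global Mountain Pass Theorem) *Let $X$ be a Banach space, let $(B,A)$ link $W$ in dimension $k$ with rank $r$, and let $f\in C^1(X,\mathbb R^m)$ satisfy* (G), (PS) *and* (R). *Then the compact set $\pi(Z)$ has a connected component $C$ with the following properties.*

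1. *For every $\lambda\in\Delta$ there exists $x\in X$ such that*
$$(\lambda,x)\in Z,\qquad\pi(\lambda,x)\in C,\qquad f_\lambda(x)\ge\langle\lambda,y\rangle. \tag{10}$$
2. *Suppose that $X$ is a Hilbert space and $f$ is $C^2$. Let $\lambda$ have positive entries, and let the critical points of $f_\lambda$ with values in $(\alpha(\lambda),\beta(\lambda))$ be nondegenerate. Then at least $r$ points of Morse index $k$ satisfy (10).*

*Proof* Assume $y=0$ and put $D=\pi(Z)$. Theorem 4.2, applied with $F(t,x)=f_1(x)$, $N=1$ and $h_1=0$, gives a critical point of $f_1$ with value in $[0,\max_Bf_1]$. Since $q(e_1,\cdot)=0$, the point $(e_1,0)$ belongs to $D$, and it is the only point of $D$ over $e_1$. Let $C$ be its component.

Let $P$ be any compact subset of $D\setminus C$. In Steps 1–3 we construct a scalarization whose minimax critical points avoid $P$. In Step 4 we choose $P$.

*Step 1: construction.* By Lemma 2.5, $D$ is the union of disjoint compact sets $D_0\supset C$ and $D_1\supset P$. Choose $\rho>0$ and $\chi\in C_c^\infty(\mathbb R^m\times\mathbb R^m,[0,1])$ such that $\chi=i$ on the $\rho$-neighborhood of $D_i$, for $i=0,1$. Let $b,\delta,M$ be as in Lemma 6.1, and fix

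$$T>2b+M.$$

The function $\tilde\chi(t,p)=\chi(w(t),p)$ is admissible. We take

$$h_1=\dots=h_N=h:=\frac TN\,\tilde\chi ,$$

with $N$ so large that $|\nabla h|<\rho$. By Lemma 4.1,

$$0\le\sigma(\tau)\le T\quad\text{for every }\tau\in\mathbb R^m. \tag{11}$$

At a solution of (3) we have $u_j=-\partial_ph(t_j,p_j)$. Therefore

$$|S_\tau(\xi)|\le K:=T\Big(1+\sup_{t,p}|\langle p,\partial_p\tilde\chi(t,p)\rangle|\Big). \tag{12}$$

The constant $K$ does not depend on $\tau$ or $L$. We now take the function $F$ of Lemma 6.1 with $L=K+T+M+b+1$.

*Step 2: the critical points.* Let $(x,\xi)$ be a critical point of $J_\tau$ with value in $[-1,T+M+1]$. By (12), $|F(t_N,x)|\le L-b$. Lemma 6.1 and (2) then give $(w(t_N),x)\in Z$ and

$$\big(w(t_N),\partial_tF(t_N,x)\big)=\pi(w(t_N),x)\in D.$$

We say that the critical point has *type* $i$ if this point belongs to $D_i$. Since $w$ is Lipschitz with constant $1$, we then have $h=iT/N$ on the open ball of radius $\rho$ around $(t_N,\partial_tF(t_N,x))$. By Lemma 3.2, $t_N=\tau$, the vector $\xi$ is determined by $x$, and

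$$J_\tau(x,\xi)=f_{w(\tau)}(x)+iT,\qquad|f_{w(\tau)}(x)|<b. \tag{13}$$

*Step 3: the type cannot change.* By Theorem 4.2, for every $\tau$ there is a critical point with value in $[\sigma(\tau),\sigma(\tau)+M]$. By (11), Step 2 applies to every such point. If one of them has type $0$, then (13) gives

$$\sigma(\tau)<b.$$

If one of them has type $1$, then (13) gives

$$\sigma(\tau)>T-b-M>b.$$

Hence the continuous function $\sigma$ never takes the value $b$.

The compact set $D_1$ has no point over $e_1$, so it has no point over the weights close to $e_1$. For $\tau$ such that $w(\tau)$ is one of these weights, only type $0$ can occur, and so $\sigma(\tau)<b$. Since $\mathbb R^m$ is connected, $\sigma<b$ everywhere.

Thus, for every $\tau$, all the critical points of $J_\tau$ with values in $[\sigma(\tau),\sigma(\tau)+M]$ have type $0$. By (11) and (13), they satisfy

$$(w(\tau),x)\in Z,\qquad\pi(w(\tau),x)\notin P,\qquad f_{w(\tau)}(x)\ge\sigma(\tau)\ge0. \tag{14}$$

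*Step 4: conclusion.* Let $\lambda=w(\tau)$ be a weight with positive entries. If no $x$ satisfied (10), then

$$P=\{\pi(\lambda,x):(\lambda,x)\in Z,\ f_\lambda(x)\ge0\}$$

would be a compact subset of $D\setminus C$. For this $P$, (14) is contradictory. So assertion 1 holds for a dense set of weights. The pairs satisfying (10) form a compact set, hence assertion 1 holds for all $\lambda\in\Delta$.

Under the assumptions of assertion 2, the set $\{x:(\lambda,x)\in Z\}$ is compact and discrete, hence finite. Let $P$ be the finite set of points of $D\setminus C$ over $\lambda$. By Step 2 and Lemma 3.2, $J_\tau$ has finitely many critical points with values in $[-1,T+M+1]$, and they are nondegenerate. For small $\varepsilon$, all its critical values in $[\sigma(\tau)-\varepsilon,\sigma(\tau)+M+\varepsilon]$ therefore lie in $[\sigma(\tau),\sigma(\tau)+M]$.

By (5) and Theorem 2.6, at least $r$ of the corresponding critical points have index $k+dN$. Their components $x$ are distinct. They have index $k$ by Lemma 3.2, and they satisfy (10) by (14). □

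The lower level $\alpha$ can be used to discard unwanted critical points. For instance, suppose that in the mountain pass geometry it can be placed between the local minima and the barrier. Then no point of $C$ relies on those minima.

For two objectives, the identification made by $\pi$ at the two vertices can be undone.

**Corollary 6.3** *Under the assumptions of Theorem 6.2 with $m=2$, the set*

$$\{(\lambda_2,f_2(x)-f_1(x)):(\lambda,x)\in Z\}$$

*contains a continuum whose first projection is $[0,1]$.*

*Proof* Suppose not. By Lemma 2.5, this compact set is the union of disjoint compact sets $D_0,D_1$, where $D_0$ misses the line $t=1$ and $D_1$ misses the line $t=0$. The map

$$(t,p)\mapsto\big((1-t,t),\ t(1-t)(-p,p)\big)$$

identifies only points lying on the same one of these two lines. Hence the images of $D_0$ and $D_1$ are disjoint compact sets whose union is $\pi(Z)$. The component $C$ lies in one of them and so has no point over one of the vertices, a contradiction. □

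We now compare Theorem 6.2 with Theorem 6.4 of [3]. That theorem gives one critical point of $f\in C^1(\mathbb R^n,\mathbb R^m)$ under the following two assumptions.

- There exist two points $x_1,x_2$ and $\gamma>0$ with this property: on every continuum containing $x_1$ and $x_2$, every weakly maximal value $z$ of $f$ satisfies $z_i\ge\max\{f_i(x_1),f_i(x_2)\}+\gamma$ for all $i$.
- Every sequence along which $f$ is bounded from below and $\min_{\lambda\in\Delta}\|f_\lambda'\|$ tends to $0$ has a convergent subsequence.

**Corollary 6.4** *Let $f\in C^1(\mathbb R^n,\mathbb R^m)$ be bounded from below and satisfy these two assumptions. Then one component of $\pi(Z_f)$ contains, for every $\lambda\in\Delta$, the image of a critical pair $(\lambda,x)$ with*

$$f_\lambda(x)\ge\max\{f_\lambda(x_1),f_\lambda(x_2)\}+\gamma.$$

*Proof* Let $W$ be the closed set on which $f_i\ge\max\{f_i(x_1),f_i(x_2)\}+\gamma$ for all $i$. On any path from $x_1$ to $x_2$, a maximum point of $f_1$ gives a weakly maximal value, so it belongs to $W$. By Remark 2.3, we have a linking for which (G) holds. Since $f$ is bounded from below, the second assumption gives (PS) and the compactness of $Z_f$. Hence (R) holds with $Z=Z_f$, and Theorem 6.2 applies. □

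Finally we show that the diagram cannot be replaced by the set of critical pairs, nor by the set of pairs $(\lambda,f(x))$. The example is in the spirit of [4].

*Example 6.5* Let $X=\mathbb R^2$ with polar coordinates $(\rho,\vartheta)$, and let $\nu$ be a large number. Put $s=\nu\log\rho$ and

$$\varphi(\vartheta,s)=\tfrac12\sin2\vartheta+2\sin\vartheta\cos s,\qquad f_i=\frac{i\rho^2}{2}-\rho^4\Big(\frac14+\frac{\varphi(\vartheta,s)}{\nu^2}\Big),\quad i=1,2,$$

with $f(0)=0$. The function $f$ is $C^1$. It satisfies (PS), because $\partial_\rho f^t\to-\infty$ uniformly as $\rho\to+\infty$. Condition (G) holds with $W=\{\rho=1\}$ and $A=\{0,x_2\}$, where $|x_2|=3$. With $c=\cos\vartheta$, the nonzero critical points of $f^t$ are given by

$$2c^2+2c\cos s-1=0,\qquad 1+t=\rho^2\Big(1+\frac{4\varphi}{\nu^2}+\frac{\partial_s\varphi}{\nu}\Big). \tag{15}$$

Their levels are $(1+t)^2/4+O(1/\nu)$. Thus (R) holds with $\alpha=1/8$ and a large constant $\beta$, and $Z$ consists of the critical pairs with $x\ne0$. Both Theorem 5.2 and Theorem 6.2 apply.

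We claim that $t$ varies by $O(1/\nu)$ on every connected subset of

$$\Lambda=\{(t,f(x)):((1-t,t),x)\in Z\}.$$

By (15), $c\neq0$ on $Z$, so $Z$ is the union of two compact sets $Z^\pm$ according to the sign of $c$. The first equation also shows that $\cos s\ne-1$ on $Z^+$ and $\cos s\ne1$ on $Z^-$.

A point of $\Lambda$ determines $\rho$, since $f_2-f_1=\rho^2/2$. Hence it determines $s$, $\varphi$ and, by (15), $\partial_s\varphi=-2\sin\vartheta\sin s$. Suppose that a point of $Z^+$ and a point of $Z^-$ had the same image. Then $\sin s\ne0$, so they would have the same $\sin\vartheta$ and opposite values of $c$. The product of the roots of the quadratic equation in (15) is $-1/2$, so $c^2=\sin^2\vartheta=1/2$. The two values of $\varphi$ would then differ by $2c\sin\vartheta\ne0$, a contradiction.

Thus the images of $Z^+$ and $Z^-$ are disjoint compact sets. A connected subset of $\Lambda$ lies in one of them, so $s$ varies on it by at most $2\pi$. The second equation in (15) now proves the claim.

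Hence, for large $\nu$, every connected set of nontrivial critical pairs covers only an arbitrarily short range of weights. The same holds for every connected subset of $\Lambda$. Once the single coordinate $f^t(x)$ is dropped, these pieces join into a continuum that covers all the weights.
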